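\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,epigraph}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\Dep}{\mathsf{D}}
\newcommand{\Conn}{\operatorname{Conn}}
\newcommand{\Move}{\textsc{Move}}

\title{Isometry Costs Depth:\\ The Trade-off between Jacobian Conditioning and Sequential Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang, Su, Huang and Sun ask which deep connections can propagate information non-trivially while their Jacobians stay well conditioned, and what the optimal trade-off between these goals is. We answer both questions when propagation is measured by \emph{sequential depth}, the number of parallel rounds of block evaluations needed to compute the output. Consider networks of $L$ smooth blocks on a hypersphere of any dimension, whose layer-to-layer Jacobians have all singular values in $[e^{-\varepsilon},e^{\varepsilon}]$. We prove that the largest sequential depth they can support is
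\[
\Theta(1)\cdot L^{\Theta(1/\log(1/\varepsilon))},
\]
with absolute constants, for all $L$ and all $\varepsilon\le1/2$. Thus a network that approaches isometry collapses to $L^{o(1)}$ sequential steps, whatever its wiring, retraction or weights. Yet every fixed tolerance allows polynomial depth: a new recursive connection runs any $T$-layer nonexpansive network inside an $e^{\varepsilon}$-conditioned SpheretNorm network with $T^{O(\log(1/\varepsilon))}$ blocks. We also determine the other end of the trade-off. As the permitted condition number grows, the depth exponent tends to $1/2$, and a connection built from Cayley rotations approaches this limit.
\end{abstract}

\epigraph{``Time is what keeps everything from happening at once.''}{--- Ray Cummings}

\section{Introduction}
A deep connection has two jobs. It should keep gradients from exploding or vanishing, and it should let later layers build on the work of earlier ones. Experience suggests that these jobs compete. Residual networks can behave like ensembles of shallow networks~\cite{veit}, and the deeper layers of stable Transformers often contribute little~\cite{curse}.

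Zhang et al.~\cite{zhang} keep the hidden state on a hypersphere by updating it through a retraction, which gives their SpheretNorm family. They bound the norm of the end-to-end Jacobian by $\exp(\sum_l\Delta_l)$, where $\Delta_l$ measures the sensitivity of block $l$. Their sufficient condition for depth-independent conditioning requires $\sum_l\Delta_l=O(1)$. They close with two open questions. Which topologies combine non-trivial propagation with singular values bounded independently of the depth? Is there a principle that gives the optimal trade-off?

To make these questions precise, we need a measure of propagation on which the identity network scores badly. We count the rounds needed to compute the output when all blocks may be evaluated in parallel, at points of our choice. If a few rounds suffice, the network is equivalent to a wide, shallow arrangement of its own blocks joined by linear algebra. If many are needed, information must pass through a long chain of nonlinear steps. By this measure a linear network has depth one. A network with $\sum_l\Delta_l=O(1)$ has depth $O(\log L)$, as we check in Section~\ref{sec:background}. It is therefore natural to ask \emph{whether good conditioning itself forces a network to be shallow.}

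It does, at a definite rate. Write $\Dep$ for the largest sequential depth available to $L$ blocks whose Jacobians stay within a factor $e^{\varepsilon}$ of an isometry. Up to an additive constant in $\log\Dep$,
\begin{equation}\label{eq:law}
\log\Dep\cdot\log\frac1\varepsilon\;\asymp\;\log L .
\end{equation}
Each doubling of the sequential depth multiplies the required number of layers by a power of $1/\varepsilon$. One explicit topology pays this price, and no topology avoids it.

\paragraph{Contributions.}
\begin{enumerate}
\item We introduce \emph{recursive connections}, which simulate any nonexpansive network with polynomial overhead. Their Jacobians are nearly isometric between every two layers and at every input.
\item We give a deterministic algorithm that evaluates every $e^\varepsilon$-conditioned network in $O(L^{C/\log(1/\varepsilon)})$ rounds, independently of the width.
\item We show that recursive connections match this bound against all randomized algorithms, up to the constant in the exponent. This proves~\eqref{eq:law} (Theorem~\ref{thm:main}).
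\item We introduce \emph{Cayley delay connections}, which reach depth $L^{\gamma}$ for any $\gamma<1/2$ with singular values bounded above and below independently of $L$. The limit $1/2$ is optimal (Theorem~\ref{thm:large}).
\end{enumerate}

\section{Related Work}
\paragraph{Dynamical Isometry.}
Keeping Jacobian singular values near one is a standard design goal~\cite{saxe,pennington}. The spectrum has been computed at random initialization for residual networks~\cite{tarnowski} and for hyper-connections~\cite{jpmhc}. These works explain how to obtain good conditioning. We ask what a network that has it can still compute.

\paragraph{Parallel Evaluation across Layers.}
Multiple shooting~\cite{chartier} and parareal~\cite{parareal} evaluate a recurrence by correcting many pieces of an orbit at once. DeepPCR~\cite{deeppcr} and DEER~\cite{deer} apply Newton's method to a whole neural trajectory. The closest analysis is that of Gonzalez et al.~\cite{gonzalez}. They obtain polylogarithmic evaluation time for sufficiently contracting systems, and show that the underlying least-squares problem is ill conditioned when the Lyapunov exponent is positive. Networks with depth-independent conditioning lie on the boundary between these regimes, since all their Lyapunov exponents are zero. Our algorithm is a multilevel shooting method with the DEER iteration as its base case. Its new ingredient is a predictor that evaluates the same network on a much smaller perturbation.

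\paragraph{Lower Bounds.}
Nonlinear recurrent networks can solve P-complete problems when no conditioning is imposed~\cite{merrill}. Our lower bounds are unconditional query bounds. They use the hidden random directions of parallel optimization~\cite{nemirovski,woodworth}. The usual hard chains erase small signals and so have singular Jacobians. The work here is to hide the directions while preserving every perturbation.

\paragraph{Reversible Computation and Near-Isometries.}
Our recursion adapts Bennett's compute--uncompute scheme~\cite{bennett} to additive couplings~\cite{nice}. The need to handle arbitrary register contents also arises in~\cite{benor,catalytic}. We control their effect by averaging over many registers. The midpoint estimate behind our predictor belongs to the classical theory of near-isometries~\cite{john,kalton}; we include its short proof.

\section{Background and Preliminary}\label{sec:background}
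Let $\Sph$ be the unit sphere of $\R^d$, $d\ge3$. Vectors carry the Euclidean norm and derivatives the operator norm. A map is \emph{nonexpansive} if it is $1$-Lipschitz. Unless stated otherwise, $c,C>0$ are absolute constants that may change from line to line.

\paragraph{SpheretNorm.}
For a mapping $\mathcal F$ and a step size $\alpha$, the $p$-SpheretNorm block of~\cite{zhang} is
\[
f(h)=\cos\theta\,h+\sin\theta\,\frac{z}{|z|},\qquad
z=(I-hh^\top)\mathcal F(h),\qquad \theta=p\arctan\frac{\alpha|z|}{p}.
\]
The values $p=1,2,\infty$ give the projection, Cayley and exponential retractions.

\paragraph{Conditioned Networks.}
In general, a \emph{block} is any $C^2$ map $f:\Sph\to\Sph$. This allows any retraction and any wiring among streams stored in the hidden state. We extend $f$ to $\R^d$ by $f(x)=|x|f(x/|x|)$ and call $\sup_{|x|\ge1/2}\|D^2f(x)\|$ its \emph{curvature}. A network computes $h_l=f_l(h_{l-1})$ for $l=1,\dots,L$. A \emph{window} is a run of consecutive blocks, with map $\Phi_{i,j}=f_j\circ\dots\circ f_{i+1}$.

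\begin{definition}
A network is \emph{$K$-conditioned} if all singular values of $D\Phi_{i,j}(h)$ lie in $[1/K,K]$, for all $i<j$ and $h\in\Sph$.
\end{definition}

If these bounds hold just for the end-to-end Jacobians $D\Phi_{0,j}$ at every depth $j$, the network is $K^2$-conditioned. A window of a $K$-conditioned network is a covering map of the simply connected sphere, hence a diffeomorphism. Its extension is thus a $K$-bi-Lipschitz bijection of $\R^d$.

\begin{definition}[Sequential depth]
An algorithm knows $d,L,K$ and $h_0$. In each \emph{round} it submits up to $L$ queries $(l,x)$ with $x\in\Sph$, and then receives the values $f_l(x)$ and $Df_l(x)$. It must output a point within $1/L$ of $h_L$ with probability at least $2/3$. We write $\Dep(L,K)$ for the least number of rounds that suffices, in every dimension, for all $K$-conditioned networks of $L$ blocks with curvature at most $1$.
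\end{definition}

\paragraph{Summable Sensitivities.}
The decomposition in~\cite{zhang} is $J_l=Q_l+E_l$ with $\|E_l\|\le\Delta_l$, and its definitions give $\|Q_l-I\|\le|\theta_l|\le\Delta_l$. Take $\Delta_l$ to be the supremum over inputs and put $S=\sum_l\Delta_l$. Then $f_l-\mathrm{id}$ is $\pi\Delta_l$-Lipschitz on $\Sph$. The Picard iteration $z_l\leftarrow h_0+\sum_{j\le l}(f_j(z_{j-1})-z_{j-1})$, followed by normalization, has error at most $2(2\pi S)^k/k!$ after $k$ rounds. So $O(S+\log L)$ rounds suffice. A well-conditioned network of larger depth must rely on cancellation between layers.

\section{Proposed Method}\label{sec:method}
\subsection{Recursive Connections}
We first work in Euclidean space. The state consists of \emph{registers} $y_a\in\R^w$. A \emph{gate} is an update $y_b\leftarrow y_b+\beta G(y_a)$, where $a\ne b$ and $G$ is smooth and nonexpansive. A list of gates is inverted by reversing its order and negating its coefficients. For a list of maps $\mathbf G=(G_1,\dots,G_T)$ and $s>0$, let $\mathbf G^{[s]}$ consist of the maps $y\mapsto sG_j(y/s)$, which are again nonexpansive.

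\begin{definition}[Recursive connection]
Fix $0<\lambda\le1/4$, and set $M=\lceil4\lambda^{-4}\rceil$ and $\kappa=1/(M\lambda^2)$. Let $T=2^m$. For $m=0$, the connection $\Conn(\mathbf G;a,b,\beta)$ is the gate $y_b\leftarrow y_b+\beta G_1(y_a)$. For $m\ge1$, let $\mathbf G_-$ and $\mathbf G_+$ be the first and second halves of $\mathbf G$. The connection runs $C_i,U_i,V_i,U_i^{-1},C_i^{-1}$ in this order for $i=1,\dots,M$, where
\[
C_i:\ y_{a_i}\leftarrow y_{a_i}+\lambda y_a,\qquad
U_i=\Conn(\mathbf G_-^{[\lambda]};a_i,c_i,\lambda),\qquad
V_i=\Conn(\mathbf G_+^{[\lambda^2]};c_i,b,\kappa\beta).
\]
We call $a$ the \emph{source}, $b$ the \emph{target}, and the other registers \emph{internal}. The registers $a_i,c_i$ and the internal registers of each $U_i$ and $V_i$ are all new.
\end{definition}

Each repetition passes on a faint copy of the result and then erases its work. The $M$ copies add up linearly. Perturbations of the internal registers lie in orthogonal subspaces, so their effect grows only like $\sqrt M$.

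\begin{proposition}[Near-isometric simulation]\label{prop:conn}
The connection has at most $(5M)^m$ gates. If its internal registers start at zero, its only effect is to add $\beta\,G_T\circ\dots\circ G_1(y_a)$ to $y_b$. If $|\beta|\le\lambda$, every prefix of its gate list has Jacobian within $4\lambda$ of the identity, at every state.

The last bound remains true if every gate map $G$, including the identity in the gates $C_i$, is replaced by $\omega G\circ\Pi$, for a fixed $\omega\in[0,1]$ and a fixed smooth nonexpansive map $\Pi$.
\end{proposition}

The proof is in Appendix~\ref{app:conn}. The bound $4\lambda$ does not depend on $m$.

\subsection{Cayley Delay Connections}
When a large condition number is allowed, a cheaper design is possible. Fix an even integer $\nu\ge4$ and put $q=1-2/\nu$. Choose a smooth $g:[0,\infty)\to(0,1]$ that equals $1$ on $[0,1]$, is a constant multiple of $\varrho^{-q}$ for $\varrho\ge2$, and satisfies $0\le-\varrho g'(\varrho)/g(\varrho)\le q$. For $(u,v)\in\R^2$ define
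\begin{equation}\label{eq:cayley}
\begin{gathered}
A=\frac{u+v}2,\qquad B=\frac{u-v}2,\qquad \varrho=(A^\nu+B^\nu)^{1/\nu},\qquad t=g(\varrho),\\
s=\frac Bt-tA,\qquad s'=\frac Bt+tA .
\end{gathered}
\end{equation}
Then $s'-s=t(u+v)$ and $v-u=-t(s+s')$. Hence $(s',v)$ is a Cayley rotation of $(s,u)$ with parameter $t$.

\begin{proposition}[Delay gate]\label{prop:gate}
The rule $\Gamma(s,u)=(-v,s')$ defines a norm-preserving smooth diffeomorphism of $\R^2$ that is the identity on $[-1,1]^2$. Its differential satisfies
\begin{equation}\label{eq:passive}
(\delta s')^2+\frac{(\delta v)^2}{2\nu^2}\le(\delta s)^2+9\nu^2(\delta u)^2,\qquad
(\delta s)^2+\frac{(\delta u)^2}{2\nu^2}\le(\delta s')^2+9\nu^2(\delta v)^2 .
\end{equation}
\end{proposition}

The proof is in Appendix~\ref{app:gate}. The \emph{Cayley delay connection} at scale $\tau$ applies $\tau\Gamma(\cdot/\tau)$ to the coordinate pairs $(x_0,x_1),(x_1,x_2),\dots$ in turn. Large signals move down the line, while small ones stay in place. The output $s'$ of one gate is the input $s$ of the next, so the inequalities~\eqref{eq:passive} telescope.

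\subsection{Implementation Details}\label{sec:impl}
Both designs can be written as SpheretNorm networks. Suppose a block $f$ moves each $h$ through an angle $\theta(h)\le\pi/8$. For every $p\in[1/2,\infty]$, it is the $p$-SpheretNorm block with $\alpha=1$ and
\begin{equation}\label{eq:inverse}
\mathcal F(h)=\frac{p\tan(\theta/p)}{\sin\theta}\,(I-hh^\top)f(h).
\end{equation}
The scalar factor is even and analytic in $\theta$, so it is a smooth function of $\cos\theta=\langle h,f(h)\rangle$. Call a norm-preserving map of $\R^d$ a \emph{small step} if its $C^2$ distance from the identity on the unit ball is below a sufficiently small absolute constant. By the chain rule and~\eqref{eq:inverse}, its restriction to $\Sph$ is a SpheretNorm block of curvature at most $1$.

Delay gates already preserve the norm. For recursive connections, we store each real coordinate in the phase of a complex coordinate.

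\begin{proposition}[Simulation on the sphere]\label{prop:sphere}
Let $0<\varepsilon\le1/2$ and $T=2^m\ge2$. Let $G_1,\dots,G_T$ be smooth nonexpansive maps of $\R^w$ that fix the origin. Set $\lambda=c\varepsilon$ with $c$ small, $L_0=(5M)^m=T^{O(\log(1/\varepsilon))}$ and $\eta=1/L_0$. There is an $e^\varepsilon$-conditioned SpheretNorm network on the unit sphere of $\mathbb C^N$, $N\le2wL_0$, with at most $L_0$ blocks, each using at most one evaluation of one $G_j$. It acts as follows. Suppose that all moduli are $N^{-1/2}$, the $w$ source phases are $\eta y$ with $|y|\le1$, and all other phases are zero. Then the $w$ target phases of the output are $\eta\lambda\,G_T\circ\dots\circ G_1(y)$.
\end{proposition}

The proof is in Appendix~\ref{app:sphere}. Other values of $T$ are handled by padding with identity maps.

\subsection{Analysis}
\paragraph{Near-isometric networks are shallow.}
The response of a near-isometry to a perturbation can be predicted from its response to a far smaller perturbation in the same direction. The relative error is only $O(\varepsilon)$ per halving of the scale. Smaller perturbations are cheaper to propagate, because they are closer to the range in which Newton's method converges. A recursion over both window length and perturbation size gives the following bound, proved in Appendix~\ref{app:upper}.

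\begin{proposition}[Parallel evaluation]\label{prop:upper}
Let $0<\varepsilon\le1/2$ and $H\ge1$. Every $e^\varepsilon$-conditioned network of $L$ blocks with curvature at most $H$ can be evaluated deterministically, to accuracy $(LH)^{-10}$, in at most $C(LH)^{C/\log(1/\varepsilon)}$ rounds. Each block is queried at most once per round.
\end{proposition}

\paragraph{The trade-off.}
Recursive connections show that this exponent has the right order.

\begin{theorem}[Depth--conditioning law]\label{thm:main}
There are absolute constants $c,C>0$ such that, for all $L\ge2$ and $0<\varepsilon\le1/2$,
\[
c\,L^{c/\log(1/\varepsilon)}\;\le\;\Dep(L,e^{\varepsilon})\;\le\;C\,L^{C/\log(1/\varepsilon)} .
\]
The lower bound holds for $p$-SpheretNorm networks of width polynomial in $L$, for each $p\in[1/2,\infty]$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. In particular, for a tolerance $\varepsilon=\varepsilon(L)\le 1/2$, the depth is $L^{o(1)}$ if and only if $\varepsilon\to0$. It is bounded if and only if $\varepsilon\le L^{-\Omega(1)}$. The law is the same for all the retractions tested in~\cite{zhang}.

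\paragraph{Large condition numbers.}
The exponent saturates as $K$ grows.

\begin{theorem}\label{thm:large}
For every $\gamma<1/2$ there is a constant $K$ with $\Dep(L,K)=\Omega(L^\gamma)$, again for $p$-SpheretNorm networks of polynomial width. For every fixed $K$, one has $\Dep(L,K)\le L^{1/2+o(1)}$.
\end{theorem}

The proof is in Appendix~\ref{app:large}. The substance of this theorem is the construction with two-sided conditioning. The upper bound is a pipelined Newton continuation that uses only the largest singular value, and we include it to identify the limit.

\section{Limitations}
Sequential depth is one reading of information propagation, and other readings may obey other laws. We require conditioning at every input, which is stronger than conditioning at typical inputs. The upper bounds need smooth blocks, so they do not cover ReLU. The lower bounds concern black-box access, and the one in Theorem~\ref{thm:main} uses the output accuracy $1/L$. The two constants in its exponents do not match. We report no experiments and make no claim that training finds these connections.

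\section{Conclusion and Future Work}
Depth-independent conditioning is compatible with polynomially long chains of nonlinear computation. The attainable exponent has order $1/\log(1/\varepsilon)$ near isometry and tends to $1/2$ for large condition numbers. It remains open to find the leading constant near isometry, and to decide whether the exponent $1/2$ is reached at a finite condition number.

\begin{thebibliography}{99}\small
\bibitem{zhang} J. Zhang, C.-F. Su, Y.-J. Huang, M.-T. Sun. Sphere retraction normalizations. arXiv:2608.02668, 2026.
\bibitem{veit} A. Veit, M. Wilber, S. Belongie. Residual networks behave like ensembles of relatively shallow networks. NeurIPS, 2016.
\bibitem{curse} W. Sun et al. The curse of depth in large language models. 2025.
\bibitem{saxe} A. Saxe, J. McClelland, S. Ganguli. Exact solutions to the nonlinear dynamics of learning in deep linear neural networks. ICLR, 2014.
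\bibitem{pennington} J. Pennington, S. Schoenholz, S. Ganguli. Resurrecting the sigmoid in deep learning through dynamical isometry. NeurIPS, 2017.
\bibitem{tarnowski} W. Tarnowski et al. Dynamical isometry is achieved in residual networks in a universal way for any activation function. arXiv:1809.08848.
\bibitem{jpmhc} B. Sengupta, J. Wang, L. Brunswic. JPmHC dynamical isometry via orthogonal hyper-connections. arXiv:2602.18308, 2026.
\bibitem{chartier} P. Chartier, B. Philippe. A parallel shooting technique for solving dissipative ODE's. Computing 51, 1993.
\bibitem{parareal} J.-L. Lions, Y. Maday, G. Turinici. R\'esolution d'EDP par un sch\'ema en temps ``parar\'eel''. C. R. Acad. Sci. Paris 332, 2001.
\bibitem{deeppcr} F. Danieli et al. DeepPCR: parallelizing sequential operations in neural networks. arXiv:2309.16318.
\bibitem{deer} Y. H. Lim et al. Parallelizing non-linear sequential models over the sequence length. ICLR, 2024.
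\bibitem{gonzalez} X. Gonzalez, L. Kozachkov, D. Zoltowski, K. Clarkson, S. Linderman. Predictability enables parallelization of nonlinear state space models. arXiv:2508.16817.
\bibitem{merrill} W. Merrill, H. Jiang, Y. Li, A. Lin, A. Sabharwal. Why are linear RNNs more parallelizable? arXiv:2603.03612, 2026.
\bibitem{nemirovski} A. Nemirovski. On parallel complexity of nonsmooth convex optimization. J. Complexity 10, 1994.
\bibitem{woodworth} B. Woodworth et al. Graph oracle models, lower bounds, and gaps for parallel stochastic optimization. NeurIPS, 2018.
\bibitem{bennett} C. Bennett. Time/space trade-offs for reversible computation. SIAM J. Comput. 18, 1989.
\bibitem{nice} L. Dinh, D. Krueger, Y. Bengio. NICE: non-linear independent components estimation. arXiv:1410.8516.
\bibitem{benor} M. Ben-Or, R. Cleve. Computing algebraic formulas using a constant number of registers. SIAM J. Comput. 21, 1992.
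\bibitem{catalytic} H. Buhrman et al. Computing with a full memory: catalytic space. STOC, 2014.
\bibitem{john} F. John. Rotation and strain. Comm. Pure Appl. Math. 14, 1961.
\bibitem{kalton} N. Kalton. A remark on quasi-isometries. Proc. Amer. Math. Soc. 131, 2003.
\end{thebibliography}

\appendix
\section{Technical Proofs for Section~\ref{sec:method}}

\subsection{Proof of Proposition~\ref{prop:conn}}\label{app:conn}
The gate count satisfies $\ell_0=1$ and $\ell_m=M(2+3\ell_{m-1})\le5M\ell_{m-1}$.

By induction, a connection never writes its source and never reads its target. A complete run restores the internal registers, whatever they contained, and adds a vector $\beta Y$ to the target. Indeed, the net effect of $V_i$ is confined to $y_b$, which $U_i$ and $C_i$ do not use. Their inverses therefore undo them exactly. With superscripts marking the subconnections, $Y=\kappa\sum_iY_i^V$.

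Suppose the internal registers start at zero, and let $F_\pm$ be the compositions of the two halves of $\mathbf G$. Then $C_i$ writes $\lambda y_a$ and $U_i$ writes $\lambda^2F_-(y_a)$, so $Y_i^V=\lambda^2F_+(F_-(y_a))$. Since $\kappa M\lambda^2=1$, the output is as claimed.

The remaining estimates use only that the gate maps are nonexpansive and that inverses match. They therefore cover the modified gates too. Fix an arbitrary state and an infinitesimal perturbation of it. Let $P$ and $R$ be the norms of this perturbation on the source and on the internal registers. Use $P_i^U,R_i^U,P_i^V,R_i^V$ for the same quantities at the start of $U_i$ and $V_i$. Write $\delta a_i,\delta c_i$ for the initial perturbations of the registers $a_i,c_i$. Then $R^2=\sum_iR_i^2$, where
\[
R_i^2=|\delta a_i|^2+|\delta c_i|^2+(R_i^U)^2+(R_i^V)^2,
\]
and
\begin{equation}\label{eq:sources}
P_i^U\le|\delta a_i|+\lambda P,\qquad P_i^V\le|\delta c_i|+\lambda|\delta Y_i^U| .
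\end{equation}

\paragraph{Complete runs.}
We claim that $|\delta Y|\le P+R$. This is clear for $m=0$. Applying it to $U_i$ and $V_i$ and using~\eqref{eq:sources} gives $|\delta Y_i^V|\le\lambda^2P+2R_i$. Since $2\kappa\sqrt M\le1$, Cauchy--Schwarz gives, for any set $\mathcal I$ of repetitions,
\begin{equation}\label{eq:subset}
\kappa\sum_{i\in\mathcal I}|\delta Y_i^V|\le P+\Big(\sum_{i\in\mathcal I}R_i^2\Big)^{1/2}.
\end{equation}
Taking all repetitions proves the claim.

\paragraph{Prefixes.}
Suppose a prefix adds $\beta Z$ to the target and $W$ to the internal registers. We claim that
\begin{equation}\label{eq:energy}
\mathcal E:=|\delta Y|^2+|\delta Z|^2+\lambda^{-2}|\delta W|^2\le8P^2+16R^2 .
\end{equation}
For $m=0$ we have $\mathcal E\le2P^2$. Otherwise let the prefix end in repetition $i$. The net effect of each of $U_i$ and $V_i$ is then that of a prefix, possibly empty or complete. This remains true during $U_i^{-1}$, which retraces $U_i$. Let $\mathcal E^U,\mathcal E^V$ be the corresponding quantities, where $V_i$ is always taken from the state after the complete $U_i$. Put $\bar R^2=R^2-R_i^2$. By~\eqref{eq:subset},
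\[
|\delta Y|\le P+\bar R+\kappa|\delta Y_i^V|,\qquad |\delta Z|\le P+\bar R+\kappa|\delta Z_i^V| .
\]
The vector $W$ consists of the change in register $a_i$, the change $\lambda Z_i^U$ in register $c_i$, and $W_i^U,W_i^V$. The first of these has perturbation at most $\lambda P$. As $3\kappa^2\le1$, we obtain
\[
\mathcal E\le7P^2+6\bar R^2+\big(\mathcal E^U-|\delta Y_i^U|^2\big)+\mathcal E^V .
\]
The induction hypothesis, \eqref{eq:sources} and $16\lambda^2\le1$ give
\[
\mathcal E^U\le16|\delta a_i|^2+P^2+16(R_i^U)^2,\qquad
\mathcal E^V\le16|\delta c_i|^2+|\delta Y_i^U|^2+16(R_i^V)^2 .
\]
The terms $|\delta Y_i^U|^2$ cancel, and~\eqref{eq:energy} follows. For $|\beta|\le\lambda$ it yields $\beta^2|\delta Z|^2+|\delta W|^2\le16\lambda^2(P^2+R^2)$, which is the Jacobian bound. \qed

\subsection{Proof of Proposition~\ref{prop:sphere}}\label{app:sphere}
Take $\Conn(\mathbf G;a,b,\lambda)$. It has at most $2L_0$ registers, and all its coefficients have modulus at most $\lambda$. Represent each of its $N$ real coordinates by a complex number $\rho_ke^{\mathrm i\phi_k}$. We work on the sphere of radius $\sqrt N$ and rescale at the end, which does not change singular values.

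Let $\omega(\rho)=\chi(|\rho-\mathbf 1|^2)$, where $\chi:\R\to[0,1]$ is a fixed smooth function with $\chi(0)=1$ and compact support in $(-1/4,1/4)$. Let $\Pi(y)=\psi(|y|)\,y/|y|$, where $\psi:[0,\infty)\to[0,2]$ is smooth, $|\psi'|\le1$, $\psi(r)=r$ for $r\le1$, and $\psi(r)=0$ for $r\ge4$. The map $\Pi$ is nonexpansive. Replace each gate $y_b\leftarrow y_b+\beta G(y_a)$ by
\begin{equation}\label{eq:phase}
\phi_b\leftarrow\phi_b+\eta\beta\,\omega(\rho)\,G\big(\Pi(\phi_a/\eta)\big),\qquad \phi_a\in(-\pi,\pi]^w .
\end{equation}
Since $4\eta<\pi$, this is a smooth map of $\mathbb C^N$. It preserves every modulus, and it is the identity near any point with $|\rho-\mathbf 1|\ge1/2$.

Now let $|\rho-\mathbf1|<1/2$. For fixed $\rho$, Proposition~\ref{prop:conn} applies in the variables $y=\phi/\eta$, with $\Pi$ extended periodically. Every prefix therefore has $\|\partial\phi^{\rm out}/\partial\phi-I\|\le4\lambda$. For small $\lambda$, it follows that every window has phase Jacobian of norm at most $2$. Each gate has $\rho$-derivative at most $C\eta\lambda$, because $|G\circ\Pi|\le2$. Summing over the gates gives
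\[
\|\partial\phi^{\rm out}/\partial\rho\|\le C\eta\lambda L_0=C\lambda .
\]
Orthonormal polar frames differ from coordinate frames by the factors $\rho_k\in(1/2,3/2)$, which are the same at input and output. In these frames every prefix thus has Jacobian $I+O(\lambda)$. A window is a prefix composed with the inverse of a prefix, so its singular values lie in $[e^{-C\lambda},e^{C\lambda}]$. Restriction to the sphere preserves these bounds. We choose $\lambda=c\varepsilon$ accordingly.

On the stated input, $\omega=1$ and every register that is read has $|y|\le1$. Hence $\Pi$ has no effect, and Proposition~\ref{prop:conn} gives the output. Each gate moves points through an angle $O(\lambda)$, so~\eqref{eq:inverse} applies. \qed

\subsection{Proof of Proposition~\ref{prop:upper}}\label{app:upper}
By homogeneity, we may query blocks at any nonzero point. To \emph{normalize} a point is to replace it by a nearest point of $\Sph$. This at most doubles its distance from any point of $\Sph$. We begin with the standard local estimate for Newton's method (cf.~\cite{gonzalez}).

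\begin{lemma}\label{lem:newton}
Consider a window $\Phi$ of at most $\ell$ blocks, each of curvature at most $H\ge1$, in a $K$-conditioned network. Let $(h_l)$ be the orbit of a known point of $\Sph$. Suppose $(z_l)$ is within $e\le1/(2KH\ell)$ of it at every layer. Then one round produces a sequence within $KH\ell e^2$ of it. The product of the Jacobians along $(z_l)$ is within $2K^2H\ell e$ of the product along $(h_l)$. Also, $\|D^2\Phi(x)\|\le K^3H\ell$ for $|x|\ge1/2$.
\end{lemma}
\begin{proof}
Starting from the known point, set $z_l'=f_l(z_{l-1})+Df_l(z_{l-1})(z'_{l-1}-z_{l-1})$. The errors $\xi_l=z_l'-h_l$ satisfy
\[
|\xi_l-Df_l(h_{l-1})\xi_{l-1}|\le He|\xi_{l-1}|+He^2/2 .
\]
Jacobian products along $(h_l)$ have norm at most $K$. So $e'=\max_l|\xi_l|$ obeys $e'\le KH\ell(ee'+e^2/2)\le e'/2+KH\ell e^2/2$. Likewise, the largest error $X$ among the partial Jacobian products obeys $X\le KH\ell e(K+X)$. The last claim is the chain rule.
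\end{proof}

\begin{lemma}\label{lem:scale}
Let $\Phi$ be an $e^\varepsilon$-bi-Lipschitz bijection of $\R^d$, with $\varepsilon\le1/2$. For $z,u\in\R^d$ and $t=2^{-j}$ with $j\in\mathbb N$,
\[
\Big|\Phi(z+u)-\Phi(z)-\frac{\Phi(z+tu)-\Phi(z)}{t}\Big|\le C\varepsilon j|u| .
\]
\end{lemma}
\begin{proof}
We first show that $|\Phi(x+v)+\Phi(x-v)-2\Phi(x)|\le C\varepsilon|v|$. By translation and scaling, assume $x=\Phi(x)=0$ and $|v|=1$. Suppose $S=\Phi(v)+\Phi(-v)$ is nonzero. Put $y=\Phi^{-1}(S/|S|)$, so that $|y|\le2$. Polarization gives $\langle\Phi(\pm v),\Phi(y)\rangle=\pm\langle v,y\rangle+O(\varepsilon)$. Adding these two identities gives $|S|=O(\varepsilon)$.

Taking $x=z+su/2$ and $v=su/2$ shows that the difference quotients at scales $s$ and $s/2$ differ by at most $C\varepsilon|u|$. Sum over $j$ halvings.
\end{proof}

\paragraph{Parameters.}
Set $n=LH$ and $b=\lfloor\min\{\frac13\log_2(1/\varepsilon),\log_2n\}\rfloor$. If $b$ is below an absolute constant, then $1/\varepsilon$ or $n$ is bounded, and sequential evaluation meets the claimed bound. So assume that $b$ is large, and put
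\[
k=2^b,\qquad t=k^{-b}=2^{-b^2},\qquad r_j=n^{-5}k^j,\qquad \zeta=r_0^2 .
\]
We have $k\le n$, $\varepsilon\le k^{-3}$ and $K=e^\varepsilon<2$. Arrange the blocks in a tree of windows. A window of level $m$ has at most $k^m$ blocks and, for $m\ge1$, consists of at most $k$ \emph{pieces} of level $m-1$.

A \emph{computed orbit} on a window is a sequence that starts on $\Sph$ and stays within $\zeta$ of the true orbit of its starting point, together with the block Jacobians along it. By Lemma~\ref{lem:newton}, any guess within $10r_0$ of the orbit of a known point yields a computed orbit in three rounds. Two are Newton steps and the third collects Jacobians. We call this \emph{polishing}.

For $s\ge0$ we construct a procedure $\Move(m,s)$. It receives a computed orbit on a level-$m$ window, and a point $y\in\Sph$ within $r_s$ of its start. It returns a computed orbit from $y$. We show that its number of rounds satisfies
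\begin{equation}\label{eq:cost}
E(m,s)\le16^m2^s .
\end{equation}
For $m=0$ one query suffices, so let $m\ge1$.

\paragraph{One sweep.}
Let $\Phi_i$ be the map of piece $i$, and let $x_i$ be the point at which the true orbit of $y$ enters that piece. Sweep $j\ge1$ receives computed orbits on the pieces, with starting points $z_i$ satisfying $|z_i-x_i|\le r_j$. It improves this bound to $r_{j-1}$.

Set $y_1=y$. Given $y_i\in\Sph$ with $|y_i-x_i|\le r_{j-1}$, put $u=y_i-z_i$, so that $|u|\le2r_j$. We approximate the prediction
\begin{equation}\label{eq:predict}
\Phi_i(z_i)+\frac{\Phi_i(z_i+tu)-\Phi_i(z_i)}{t}
\end{equation}
in one of two ways.
\begin{itemize}
\item If $j\le b$, then $t|u|\le2r_0$. Replace the quotient by the stored Jacobian product applied to $u$. This needs no query, and by Lemma~\ref{lem:newton} the error is $O(nr_0r_j)$.
\item If $j>b$, the normalization of $z_i+tu$ is within $4r_{j-b}\le r_{j-b+1}$ of $z_i$. Evaluate $\Phi_i$ there by $\Move(m-1,j-b+1)$ and use homogeneity. The error is $O(\zeta/t)=O(r_0r_j)$.
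\end{itemize}
Let $y_{i+1}$ be the normalized result. By Lemma~\ref{lem:scale}, the prediction~\eqref{eq:predict} is within $C\varepsilon b^2r_j$ of $\Phi_i(y_i)$. Hence $|y_{i+1}-\Phi_i(y_i)|\le C(\varepsilon b^2+n^{-4})r_j$. Each such defect is propagated by a window, which is $2$-Lipschitz. Summing at most $k$ defects gives
\[
|y_{i+1}-x_{i+1}|\le Ck\,(b^2k^{-3}+k^{-4})\,r_j\le r_j/k=r_{j-1},
\]
because $b$ is large. This continues the induction on $i$. Finally, apply $\Move(m-1,j+1)$ to all pieces in parallel, to change their starting points from $z_i$ to $y_i$.

\paragraph{The procedure.}
Restrict the given orbit to the pieces, normalize their starting points, and polish them in parallel. Then $|z_i-x_i|\le2r_s+2\zeta\le r_{s+1}$. Run sweeps $s+1,s,\dots,1$. The concatenated pieces are now within $2r_0+\zeta$ of the orbit of $y$, and one more polishing finishes. Since $k=2^b$, induction on $m$ gives
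\begin{align*}
E(m,s)&\le6+\sum_{j=1}^{s+1}E(m-1,j+1)+\sum_{j=b+1}^{s+1}k\,E(m-1,j-b+1)\\
&\le6+16^{m-1}\sum_{j=1}^{s+1}2^{j+2}\le16^m2^s .
\end{align*}
This proves~\eqref{eq:cost}.

\paragraph{Initialization.}
We build computed orbits on all windows, one level at a time, starting every window from the point $h_0$. Level $0$ takes one round. Let $s_*=\lceil\log_k(2n^5)\rceil$, so that $r_{s_*}\ge2$. Any computed orbits on the pieces of a window then satisfy the hypothesis of sweep $s_*+1$. Level $m$ therefore costs at most $16^m2^{s_*}$ rounds. The total is at most
\[
2\cdot16^{\lceil\log_kL\rceil}\,2^{s_*}\le Cn^{9/b}\le Cn^{C/\log(1/\varepsilon)} .
\]
Parallel calls act on disjoint windows, so each block is queried at most once per round. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
The upper bound is Proposition~\ref{prop:upper} with $H=1$. For the lower bound we use a standard lemma (cf.~\cite{nemirovski,woodworth}).

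\begin{lemma}\label{lem:hidden}
Let $v_0,\dots,v_T$ be a uniformly random orthonormal frame in $\R^w$. An oracle gives values and derivatives of a family of maps. Each map has an index $j\in\{1,\dots,T\}$ and is determined by $v_{j-1},v_j$. On the set where $|\langle x,v_{j-1}\rangle|,|\langle x,v_j\rangle|<\tau$, it equals a default map that does not depend on the frame.

An algorithm receives $v_0$ and makes $T-1$ rounds of $Q$ queries. Its queries and its output $\hat x$ have norm at most $R$. If $w\ge T+C(R/\tau)^2\log(2QT)$, then $|\langle\hat x,v_T\rangle|<\tau$ with probability at least $3/4$.
\end{lemma}
\begin{proof}
Fix the algorithm's randomness and regard $\hat x$ as a query in round $T$. Run it with a modified oracle that, in round $i$, uses the defaults for all indices $j>i$. Its queries in round $i$ then depend only on $v_0,\dots,v_{i-1}$. Given these, each $v_j$ with $j\ge i$ is uniform on the unit sphere of a subspace of dimension at least $w-T$. For such a query $x$, concentration on the sphere gives
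\[
\Pr\big(|\langle x,v_j\rangle|\ge\tau\big)\le2e^{-(w-T)\tau^2/(2R^2)} .
\]
By a union bound, with probability at least $3/4$ none of these at most $QT^2$ events occurs. In that case the modified and true runs agree, by induction on the round.
\end{proof}

Let $T=2^m\ge2$ and $\tau=1/(4T)$. Choose a smooth $\sigma:\R\to\R$ that vanishes on $[-\tau,\tau]$ and satisfies $0\le\sigma'\le1$, $|\sigma(s)-s|\le2\tau$ and $|\sigma''|\le C/\tau$. The maps
\[
G_j(y)=\sigma(\langle y,v_{j-1}\rangle)\,v_j
\]
are nonexpansive and fix the origin. Their composition sends $v_0$ to $sv_T$ for some $s\in[1/2,1]$. Apply Proposition~\ref{prop:sphere} with $y=v_0$ and $w=\lceil CL_0^4\log(2LT)\rceil$.

\paragraph{Bounded curvature.}
Split each gate~\eqref{eq:phase} into $J$ equal steps with coefficient $\beta/J$. The splitting is exact, since a gate does not change what it reads. Partial gates have singular values $1+O(\lambda)$, so the network stays $e^\varepsilon$-conditioned if the constant in $\lambda=c\varepsilon$ is small enough.

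The recursion rescales each $G_j$ by a factor of at least $\lambda^{2m}\ge1/L_0$. Also $1/\tau\le4L_0$ and $1/\eta=L_0$. After rescaling to the unit sphere, each step is therefore within $C\sqrt N L_0^3/J$ of the identity in $C^2$. It is a small step for $J=\lceil C\sqrt NL_0^3\rceil$.

We have $N\le2wL_0$, and $T,1/\lambda\le L_0$. Hence there is an absolute constant $C_1$ such that $L\ge L_0^{C_1}$ implies both
\[
JL_0\le L\qquad\text{and}\qquad \frac{\sqrt N}{\eta\lambda L}\le\frac1{20}.
\]
Assume $L\ge L_0^{C_1}$, and pad the network to length $L$ with identity blocks.

\paragraph{Hardness.}
Suppose an algorithm evaluates these networks in fewer than $T$ rounds. Each of its queries can be answered with at most one query to one $G_j$, at a point of norm at most $2L_0$.

Take the imaginary parts of the target coordinates of its output, and multiply them by $\sqrt N/(\eta\lambda)$. For the exact output this gives $\sin(\eta\lambda sv_T)/(\eta\lambda)$, with the sine taken coordinatewise. That vector has norm at most $1$, and its inner product with $v_T$ is at least $2s/\pi\ge1/\pi$. A successful run therefore gives a vector of norm at most $2$ whose inner product with $v_T$ exceeds $1/4\ge\tau$. We replace any longer vector by zero. Success with probability $2/3$ then contradicts Lemma~\ref{lem:hidden}, with $R=2L_0$ and $Q=L$.

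Thus $\Dep(L,e^\varepsilon)\ge2^m$ whenever $(5M)^{C_1m}\le L$. This is also true for $m=0$, since an unknown rotation requires a query. As $\log(5M)\le C\log(1/\varepsilon)$, the largest such $m$ gives the lower bound. \qed

\subsection{Proof of Proposition~\ref{prop:gate}}\label{app:gate}
Put $\tilde q=-\varrho g'(\varrho)/g(\varrho)\in[0,q]$, which vanishes for $\varrho\le1$. Differentiating~\eqref{eq:cayley} gives
\begin{align*}
\delta s'+\delta s&=\frac2t\Big(\delta B+\tilde qB\frac{\delta\varrho}{\varrho}\Big)=\frac1t\,(a_1\delta u-a_2\delta v),\\
\delta s'-\delta s&=2t\Big(\delta A-\tilde qA\frac{\delta\varrho}{\varrho}\Big)=t\,(b_1\delta u+b_2\delta v),
\end{align*}
where the last equalities define the coefficients. With $\hat A=A/\varrho$ and $\hat B=B/\varrho$, we have
\[
2\,\delta\varrho=(\hat A^{\nu-1}+\hat B^{\nu-1})\,\delta u+(\hat A^{\nu-1}-\hat B^{\nu-1})\,\delta v .
\]
Since $\hat A^\nu+\hat B^\nu=1$, Young's inequality gives $|\hat A|^\nu+|\hat A||\hat B|^{\nu-1}\le1+1/\nu$. The same holds with $\hat A$ and $\hat B$ exchanged. So each of $a_1,a_2,b_1,b_2$ differs from $1$ by at most $q(1+1/\nu)\le1-1/\nu$, and lies in $[1/\nu,2]$.

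It follows that $\partial_vs\le-1/(2\nu t)$ and $\partial_us'\ge1/(2\nu t)$. As $t\le1$, both $(u,v)\mapsto(s,u)$ and $(u,v)\mapsto(-v,s')$ are diffeomorphisms of $\R^2$. Hence so is $\Gamma$. It preserves the norm because $s'^2-s^2=4AB=u^2-v^2$. If $|s|,|u|\le1$, then $v=-s$ gives $\varrho\le1$ and solves~\eqref{eq:cayley} with $s'=u$. Thus $\Gamma$ is the identity on $[-1,1]^2$.

Multiplying the two differential identities cancels $t$:
\begin{align*}
(\delta s')^2-(\delta s)^2&=(a_1\delta u-a_2\delta v)(b_1\delta u+b_2\delta v)\\
&\le4(\delta u)^2+4|\delta u\,\delta v|-\frac{(\delta v)^2}{\nu^2}
\le9\nu^2(\delta u)^2-\frac{(\delta v)^2}{2\nu^2}.
\end{align*}
The negative of the product is bounded in the same way, with $u$ and $v$ exchanged. This proves~\eqref{eq:passive}. \qed

\subsection{Proof of Theorem~\ref{thm:large}}\label{app:large}
In the lower bound, constants may depend on $\nu$. Take a random frame $v_0,\dots,v_T$ in $\R^d$. Apply the delay connection to the coordinates $x_j=\langle x,v_j\rangle$, with input $v_0$. Summing~\eqref{eq:passive} over consecutive gates shows that every window of whole gates is $5\nu^2$-bi-Lipschitz.

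\paragraph{The signal survives.}
Along the orbit of $v_0$, each gate has $u=0$. In units of $\tau$, this gives $s=B(1/t+t)$ and $s'/s=(1-t^2)/(1+t^2)\ge1-2t^2$. Since $t\le C\varrho^{-q}$, we have $|s|\le2\varrho/t\le Ct^{-1-1/q}$. While $s\ge1/(2\tau)$, each gate therefore loses a fraction at most $C\tau^{2q/(1+q)}$ of the signal. Choose
\[
\tau=c\,T^{-(1+q)/(2q)}=c\,T^{-1-1/(\nu-2)}
\]
with $c\le1/4$ small. Then the output has $x_T\ge1/2$.

\paragraph{Bounded curvature.}
The map $\Gamma$ rotates $x=(s,u)$ through the angle $\vartheta(x)=\pi/2-2\arctan t$. We claim that
\begin{equation}\label{eq:angle}
\|D\vartheta(x)\|+\|D^2\vartheta(x)\|\le\frac{C}{1+|x|}.
\end{equation}
Say that a function of $(u,v)$ has \emph{order} $a$ if its $j$-th derivatives are $O((1+\varrho)^{a-j})$ for all $j\ge0$. Then $t$ and $\vartheta-\pi/2$ have order $-q$, and $s$ has order $1+q$. Since $|\partial_vs|\ge1/(2\nu t)$, the function $1/\partial_vs$ has order $-q$. The partial derivatives in the coordinates $(s,u)$ are the operators
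\[
\frac1{\partial_vs}\,\partial_v\qquad\text{and}\qquad\partial_u-\frac{\partial_us}{\partial_vs}\,\partial_v ,
\]
and each lowers the order by at least one. The left side of~\eqref{eq:angle} is therefore $O((1+\varrho)^{-1-q})$. As $1+|x|=O((1+\varrho)^{1+q})$, the claim follows.

For $\mu\in[0,1]$, let $\Gamma_\mu$ rotate $x$ through $\mu\vartheta(x)$. In polar coordinates, $\det D\Gamma_\mu=1-\mu+\mu\det D\Gamma$. This is at least $c$, because $\Gamma$ is bi-Lipschitz and preserves orientation. So $\Gamma_\mu$ maps each circle diffeomorphically to itself. By~\eqref{eq:angle}, the first and second derivatives of $\Gamma_\mu$ and $\Gamma_\mu^{-1}$ are uniformly bounded.

The step $\Gamma_{\mu+1/J}\circ\Gamma_\mu^{-1}$ rotates $x$ through $\vartheta(\Gamma_\mu^{-1}x)/J$, and $\vartheta\circ\Gamma_\mu^{-1}$ also satisfies~\eqref{eq:angle}. After rescaling by $\tau$, this step is within $C/(J\tau)$ of the identity in $C^2$ on the unit ball. Each gate thus splits into $J=O(1/\tau)$ small steps. All of them are the identity where both coordinates are below $\tau$ in modulus.

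A window now consists of whole gates and at most two partial ones. The network is therefore $K$-conditioned, with $K$ depending only on $\nu$. It has $O(T^{2+1/(\nu-2)})$ blocks. For large $L$, choose $T$ maximal with at most $L$ blocks, and pad with identities. Lemma~\ref{lem:hidden}, with $R=2$, $Q=L$ and $w=d$ polynomial in $L$, shows that $T$ rounds are needed. Hence
\[
\Dep(L,K)\ge c\,L^{(\nu-2)/(2\nu-3)},
\]
and the exponent tends to $1/2$ as $\nu\to\infty$.

\paragraph{Upper bound.}
Fix $K$, and use computed orbits with accuracy $\zeta=(10KL)^{-4}$. Suppose we have one on a window of $\ell$ blocks and wish to change its starting point. Cut the window into at most $k=\lceil\sqrt\ell\rceil$ pieces of at most $k$ blocks. Join the old start to the new one by $O(K^2k)$ points $y^{(0)},y^{(1)},\ldots\in\Sph$, spaced at most $1/(4K^2k)$ apart.

Task $(i,j)$ computes piece $i$ of the orbit of $y^{(j)}$; the given orbit supplies the tasks with $j=0$. It starts from the normalized endpoint of task $(i-1,j)$, or from $y^{(j)}$ if $i=1$. Its Newton guess is the result of task $(i,j-1)$. The defects at the joints are at most $2\zeta$, so this guess has error at most $1/(4Kk)+5Kk\zeta\le1/(2Kk)$. By Lemma~\ref{lem:newton}, the task reaches accuracy $\zeta$ in $O(\log\log(1/\zeta))$ rounds. Tasks with equal $i+j$ run in parallel. A final Newton solve on the whole window restores accuracy $\zeta$. The total is $O_K(\sqrt\ell\log\log L)$ rounds.

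To compute an orbit from scratch, recursively compute orbits on the two halves in parallel, starting the second anywhere. Move the second to the normalized endpoint of the first, and finish with Newton's method on their union. The costs form a geometric series with sum $O_K(\sqrt L\log\log L)$. \qed

\end{document}
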